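# The Limits of Estimation Beyond Data Reweighting: Sharp Bounds on the Off-Sample Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood fits a moment model by reweighting the sample. The kernel method of moments (KMM) lets the fitted distribution leave the sample, but its root-$n$ theory gives the continuous part of the reference measure a weight of only $O(1/n)$. We study how much mass can leave the sample, for KMM and for any other distance that is chosen independently of the moment function. If root-$n$ consistency is required for all continuous moment functions, the off-sample mass must generically be $O_p(n^{-1/2})$, and KMM attains this order. For $s$-Hölder moment functions and $\beta$-Hölder densities in dimension $d$, moving mass $\alpha$ off the sample with bounded entropy per unit mass costs an error of order at least $\alpha(\alpha/n)^{\gamma/d}$, where $\gamma=s+\beta$. Matching constructions show that a continuous fit of bounded entropy can be uniformly root-$n$ consistent if and only if $\gamma\ge d/2$. Below this threshold, and for $s\le\beta$, the largest admissible mass is of order $n^{-(d-2\gamma)/(2d+2\gamma)}$.

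## 1 Introduction

A moment restriction $E[\psi(X;\theta_0)]=0$ identifies a parameter without a parametric model for $X$. Generalized empirical likelihood (GEL) estimates $\theta_0$ jointly with a distribution that obeys the restriction and stays close to the empirical distribution $\hat P_n$ (Qin and Lawless, 1994; Newey and Smith, 2004). The fitted distribution is supported on the observations.

Kremer, Nemmour, Schölkopf and Zhu (2023) proposed to drop this feature. Their KMM estimator measures closeness by maximum mean discrepancy (MMD) and adds an entropy penalty relative to a reference measure $\omega=(1-\alpha)\hat P_n+\alpha Q$. For $Q$ they suggest a density estimator or a generative model. However, Assumption f) of their consistency theorems requires $\alpha=O_p(1/n)$, so that $Q$ weighs about as much as one observation. This leaves open whether a better proof, kernel or generative model would allow a truly continuous fit. We show that there is a statistical limit which none of these can overcome, and we locate it.

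**Our Contributions**

1. We prove that root-$n$ consistency for all continuous moment functions forces the off-sample mass to be $O_p(n^{-1/2})$ at a generic distribution. For KMM with finitely many continuous restrictions on a cube, Assumption f) can be relaxed to $\alpha=O(n^{-1/2})$ and no further.
2. Under Hölder smoothness we prove the minimax lower bound $n^{-1/2}+\alpha(\alpha/n)^{\gamma/d}$ for fits that move mass $\alpha$ off the sample with bounded entropy per unit mass.
3. We attain this bound, without logarithmic factors, at $\alpha=1$ for all $s,\beta$, and at every $\alpha=n^{-a}$ when $s\le\beta$. We also show that some restriction on $s/\beta$ is necessary.
4. We show that KMM, run with our constructions as reference measures, inherits their rates in overidentified models.

Section 2 sets up the problem, Section 3 states the results and Section 4 gives an example. Section 5 discusses earlier work and Section 6 concludes.

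## 2 Background

**Notation.** The observations $X_1,\dots,X_n$ are i.i.d. from a distribution $P$ with density $p$ on $\mathcal X=[0,1]^d$. We write $\mathbb X=\{X_1,\dots,X_n\}$, $Pg=\int g\,dP$, and $U$ for the uniform distribution.

For $s>0$, the norm $\|g\|_s$ adds the sup norms of all derivatives of order at most $\lceil s\rceil-1$ and the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of the highest ones. The norm $\|g\|_0$ is the sup norm on $C(\mathcal X)$. The unit ball of $\|\cdot\|_s$ is $\mathcal G_s$.

**Profile Estimators.** Let $D_n$ be a data-dependent criterion on probability measures that does not depend on $\psi$. Its profile estimator is

$$\hat\theta=\arg\min_{\theta\in\Theta}\ \inf\{D_n(P'):\ P'\psi(\cdot;\theta)=0\}.$$

GEL takes $D_n$ to be a divergence from $\hat P_n$. KMM with kernel $k$ and Kullback–Leibler regularization takes

$$D_n(P')=\tfrac12\operatorname{MMD}(P',\hat P_n)^2+\epsilon\operatorname{KL}(P'\|\omega),\tag{1}$$

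where MMD is the RKHS distance between the embeddings $\mu_{P'}=\int k(x,\cdot)\,P'(dx)$. Transport costs give further examples (Kremer and Schölkopf, 2024; Schennach and Starck, 2025).

**A Test Model.** Fix a vector $\phi$ of linearly independent polynomials with $U\phi=0$. It may be empty. For continuous $g$ consider

$$\psi(x;\theta)=\big(g(x)-\theta,\ \phi(x)\big),\tag{2}$$

with $\Theta$ a compact interval whose interior contains the range of $g$. The task is to estimate $\theta_0=Pg$, knowing that $P\phi=0$. If $p$ is positive and $g$ is not a linear combination of $1$ and $\phi$, this model meets all assumptions on $\psi$ in Theorem B.1 of Kremer et al. (2023). It is also a conditional moment model with a constant instrument.

Suppose that $D_n$ is weakly lower semicontinuous and has a unique minimizer $P^*$ subject to $P^*\phi=0$. Then $\hat\theta=P^*g$, and $P^*$ does not depend on $g$. This is the only property of profile estimators that our lower bounds use.

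**Definition 2.1 (Fit).** A *fit* is a probability measure $P^*$ on $\mathcal X$ computed from the sample, and possibly from independent randomness, without access to $g$. Its *off-sample mass* is $\hat\alpha=P^*(\mathcal X\setminus\mathbb X)$.

Data reweighting is the case $\hat\alpha=0$. Methods that tailor the criterion to $g$ are outside our scope, since knowing $g$ one can simply tilt $U$ until it reproduces $\hat P_ng$.

## 3 Limits on the Off-Sample Mass

We first assume no smoothness, then add Hölder conditions, and finally return to KMM. The proofs are in Appendix A.

### 3.1 Continuous Moment Functions

Let $\mathcal D$ be the set of strictly positive continuous densities with $P\phi=0$, with the uniform metric.

**Theorem 3.1 (Root-$n$ Consistency Forces Reweighting).** *Suppose a sequence of fits satisfies $P^*g-Pg=O_p(n^{-1/2})$ for each fixed $p\in\mathcal D$ and each fixed $g\in C(\mathcal X)$. Then $\hat\alpha=O_p(n^{-1/2})$ for every $p$ in a dense $G_\delta$ subset of $\mathcal D$.*

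**Remark 3.2.** The hypothesis involves no uniformity and no moment bounds. The order is attained by $(1-n^{-1/2})\hat P_n+n^{-1/2}U$. An exceptional set of densities is unavoidable, because a fit may return $U$ when a consistent test accepts uniformity and $\hat P_n$ otherwise.

### 3.2 Smooth Moment Functions

Fix $s,\beta>0$ and put $\gamma=s+\beta$. Let $\mathcal P_\beta$ be the set of densities with $\|p-1\|_\beta\le1/2$ and $P\phi=0$.

For smooth $g$, one can reach $\hat\alpha=1$ at negligible cost by moving each observation a distance $e^{-n}$. Such a fit is a reweighting in all but name. An entropy bound, which is what the penalty in (1) provides, excludes it.

**Definition 3.3 (Diffuse Fits).** For $\alpha\in(0,1]$ and $M\ge1$, a fit belongs to $\mathcal E_n(\alpha,M)$ if there is a data-dependent probability measure $\omega\le M(\hat P_n+\alpha U)$ such that, for all $p\in\mathcal P_\beta$,

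$$E\hat\alpha\ge\alpha/M\qquad\text{and}\qquad E\operatorname{KL}(P^*\|\omega)\le M\alpha .$$

The minimax risk of this class is

$$\mathfrak R_n(\alpha)=\inf_{P^*\in\mathcal E_n(\alpha,M)}\ \sup_{p\in\mathcal P_\beta,\ g\in\mathcal G_s}E|P^*g-Pg|.$$

For example, $\mathcal E_n(1,M)$ contains every fit with $E\operatorname{KL}(P^*\|U)\le M$. Without constraints the minimax risk is of order $n^{-1/2}$.

**Theorem 3.4 (Lower Bound).** *There is $c>0$, depending only on $d,s,\beta,\phi,M$, such that for all $n$ and all $\alpha\in(0,1]$,*

$$\mathfrak R_n(\alpha)\ge c\Big(n^{-1/2}+\alpha\,(\alpha/n)^{\gamma/d}\Big).\tag{3}$$

*If $\alpha=n^{-a}$ with $a>0$ fixed, then for every integer $m\ge2$ there is $c'>0$ such that, for large $n$,*

$$\mathfrak R_n(\alpha)\ge c'\alpha\,\big(\alpha^{1/m}/n\big)^{(s+m\beta)/d}.\tag{4}$$

The proof draws $p$ and $g$ from a joint prior. The posterior mean of $g$ vanishes at isolated observations and is a positive constant away from the sample. Off-sample mass therefore creates bias. The fit can cancel this bias only by loading rare clusters or tiny neighborhoods of observations, and both cost entropy.

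### 3.3 Optimal Reference Measures

**Theorem 3.5 (Attainability).** *The following bounds hold uniformly over $p\in\mathcal P_\beta$ and $g\in\mathcal G_s$.*

*(i) There is an absolutely continuous fit $\tilde P$ with $E\operatorname{KL}(\tilde P\|U)\le C$ and*

$$\big(E|\tilde Pg-\hat P_ng|^2\big)^{1/2}\le Cn^{-\gamma/d}+o(n^{-1/2}).$$

*(ii) Let $\alpha=n^{-a}$ with $0<a\le1/2$. For large $n$ there is a fit $\tilde P=\alpha U+\sum_iw_i\delta_{X_i}$ with $1/2\le nw_i\le3/2$ and*

$$\big(E|\tilde Pg-\hat P_ng|^2\big)^{1/2}\le C\alpha\Big(\frac\alpha n\Big)^{\gamma/d}+C\alpha\Big(\frac{\log n}n\Big)^{(\gamma+\beta)/d}+o(n^{-1/2}).$$

In (i), nearby observations are collected into groups of constant size. Each observation is then replaced by its conditional law given the polynomial moments of its group. In (ii), the weights cancel the bias caused by $\alpha U$. They use pairs of observations at distance $(\alpha/n)^{1/d}$, far below the typical spacing of the sample.

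**Corollary 3.6 (Exact Rate).** *Let $M$ be a sufficiently large constant, fix $a\ge0$, and put*

$$a^*=\frac{d-2\gamma}{2(d+\gamma)}.$$

*If $\min(a,a^*)<\beta/\gamma$, then*

$$\mathfrak R_n(n^{-a})\asymp n^{-1/2}+n^{-a-(1+a)\gamma/d}.\tag{5}$$

*In particular:*

- *For all $s,\beta$, we have $\mathfrak R_n(1)=O(n^{-1/2})$ if and only if $\gamma\ge d/2$.*
- *If $s\le\beta$, then (5) holds for every $a\geq 0$, and $\mathfrak R_n(n^{-a})=O(n^{-1/2})$ if and only if $a\ge a^*$.*

**Remark 3.7.** The condition of the corollary cannot be dropped. For $(d,s,\beta,a)=(10,1,1/10,1/4)$, formula (5) would give $n^{-0.3875}$. But (4) with $m=2$ gives the lower bound $n^{-0.385}$.

### 3.4 Consequences for KMM

**Proposition 3.8 (KMM Is Subject to the Bounds).** *Consider (1) in model (2) with $\phi$ empty, a continuous kernel with $k(x,x)\le1$, and $\omega=(1-\alpha)\hat P_n+\alpha Q$ for a deterministic $\alpha$.*

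*(i) Suppose $\epsilon\ge\epsilon_0>0$ and $Q$ has a density bounded by a constant. Here $k$, $\epsilon$ and $Q$ may depend on the data, but not on $g$. Then $\hat\alpha\ge e^{-4/\epsilon_0}\alpha$, and $P^*\in\mathcal E_n(\alpha,M)$ for a constant $M$.*

*(ii) Suppose $Q=U$, and $k$ and $\epsilon\ge2\alpha/n$ are deterministic but may vary with $n$. Then $P^*\in\mathcal E_n(\alpha,6)$.*

**Proposition 3.9 (KMM Inherits the Rate of Its Reference).** *Let $\Theta$ be compact, and let $\psi$ be a finite-dimensional moment function with $\psi$ and $\nabla_\theta\psi$ continuous on $\mathcal X\times\Theta$. Assume that*

- *a) $\theta_0\in\operatorname{int}\Theta$ is the only zero of $\theta\mapsto P\psi(\cdot;\theta)$;*
- *b) $\psi(X;\theta_0)$ has nonsingular covariance, and $P\nabla_\theta\psi(\cdot;\theta_0)$ has rank $\dim\theta$;*
- *c) for some $s\ge0$, the components of $\psi(\cdot;\theta_0)$ have finite norm $\|\cdot\|_s$;*
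- *d) $\sup_{g\in\mathcal G_s}E|\omega g-Pg|^2=O(r_n^2)$, where $n^{-1/2}\le r_n\to0$.*

*Then KMM with a fixed Gaussian kernel and fixed $\epsilon>0$ satisfies $\|\hat\theta-\theta_0\|=O_p(r_n)$. Its fitted distribution is within $O_p(r_n)$ of $\omega$ in total variation.*

These results settle how far Assumption f) can be relaxed in this setting. Proposition 3.9 with $s=0$ shows that $\alpha=O(n^{-1/2})$ suffices for any $Q$. Conversely, suppose $\sqrt n\,\alpha$ is unbounded in the setting of Proposition 3.8(i). Theorem 3.1 then gives one fixed pair $(p,g)$ for which KMM is not root-$n$ consistent.

Under smoothness more mass can be moved. Taking $\omega=\tilde P$ from Theorem 3.5 gives KMM the rates of that theorem.

## 4 An Example

Let the moment functions and the density be Lipschitz, so that $s=\beta=1$. The table gives the largest diffuse mass compatible with a uniform root-$n$ rate.

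| | $d\le4$ | $d=5$ | $d=6$ | $d=10$ | $d=16$ |
|---|---|---|---|---|---|
| Allowed by Assumption f) | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| Best fit of the form $(1-\alpha)\hat P_n+\alpha Q$ | $1$ | $n^{-1/10}$ | $n^{-1/6}$ | $n^{-3/10}$ | $n^{-3/8}$ |
| Best diffuse fit | $1$ | $n^{-1/14}$ | $n^{-1/8}$ | $n^{-1/4}$ | $n^{-1/3}$ |

The last row is Corollary 3.6. In the middle row, $Q$ ranges over all fits with $E\operatorname{KL}(Q\|U)=O(1)$. The bias of the mixture is $\alpha$ times the bias of $Q$. The proof of Theorem 3.4 shows that the latter is at least of order $n^{-\gamma/d}$ in the worst case, and Theorem 3.5(i) attains this.

Thus, below the threshold, uniform noise with suitable sample weights permits more off-sample mass than any bounded-entropy generative model mixed with the equally weighted sample.

## 5 Related Work

The closest classical impossibility result is that of Bickel and Ritov (2003). They show that a density estimator cannot both converge at the minimax rate and be efficient uniformly over all bounded functions. Theorem 3.1 requires neither accuracy of the density nor uniformity, and it gives the order of the mass that can leave the sample.

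The preprint *Copying Up to Coincidence* (2026) studies the cost of forbidding a generator to copy its data. It measures this cost by the total variation distance between the mean output law and the data law. That is the worst-case bias over bounded functions, so the principle that novelty costs bias appears there for $s=0$. Theorems 3.4 and 3.5 concern $s>0$, and Theorem 3.1 concerns convergence in probability at fixed $(p,g)$. Vardanyan et al. (2024) show that a generator can stay away from the sample and remain optimal in Wasserstein distance. Their loss takes the supremum over $g$ inside the expectation, so $\hat P_n$ is itself slow.

It is known that undersmoothing yields root-$n$ estimates of smooth functionals (Goldstein and Messer, 1992; Giné and Nickl, 2008). The sufficiency of $s+\beta>d/2$ is, in substance, the product-of-biases argument of that literature; see also Newey and Robins (2018). To our knowledge, its necessity for fits of bounded entropy, the boundary case and the rate (5) are new.

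Several tools are borrowed:

- Priors built from local perturbations follow Birgé and Massart (1995) and Robins et al. (2009). Our polynomial extrapolation is related to the moment-matching bounds of Wu and Yang (2019).
- Theorem 3.5(i) localizes Rao–Blackwellization, which Burridge (2003) used in the form of conditional sampling to generate synthetic data.
- Theorem 3.5(ii) integrates against $U$ using points of unknown density, as do Delyon and Portier (2016) and Holzmann and Meister (2024). It combines a second-order correction (Robins et al., 2008) with two-grid defect correction (Hackbusch, 1985).

## 6 Conclusion

A fitted distribution that must serve many moment functions can leave the sample only to a limited extent. Without smoothness, the root-$n$ rate allows mass $n^{-1/2}$. With smoothness, a fully continuous fit of bounded entropy is possible exactly when $s+\beta\ge d/2$.

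Two questions remain open. We do not know the exact rate in general when $\min(a,a^*)\ge\beta/\gamma$, which requires the density to be rougher than the moment function. We have also not extended Proposition 3.9 to a continuum of restrictions.

## A Proofs

### A.1 Definitions and Preliminaries

Distances in $\mathcal X$ are taken in the maximum norm. If $1/\tau$ is an integer, the *$\tau$-cells* are the cubes of the regular partition of side $\tau$. Constants $c,C$ may change between lines. They never depend on $n$ or on the scale $t$ below. Any randomness used by a fit is treated as part of the data.

**Bumps.** Let $1/t\ge4$ be an integer. For the $j$-th $t$-cell, let $u_j\geq 0$ be a translate of a fixed smooth cutoff rescaled by $t$, equal to $1$ on the cell and zero at distance $t/2$ or more from it.

Choose a cell two steps away along the first axis. Subtract from $u_j$ a polynomial times a nonnegative bump supported in that cell, so that the result $b_j$ is orthogonal on $\mathcal X$ to all polynomials of degree at most $\deg\phi$ (to constants, if $\phi$ is empty). This is possible because the Gram matrix of the monomials under the bump is invertible.

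By scaling, the derivatives of $b_j$ of order $h$ are $O(t^{-h})$. The supports have diameter at most $4t$ and bounded overlap. Moreover $S=\sum_jb_j^2\ge1$.

Put $\chi_l=u_l/\sum_ju_j$. Let $I_l$ be the set of $j$ for which $\operatorname{supp}b_j$ meets $\operatorname{supp}\chi_l$. These sets have bounded size. If $x\in\operatorname{supp}\chi_l$ and $j\in I_l$, then $\operatorname{supp}b_j$ lies within $6t$ of $x$.

**The prior.** Fix $p_0\in\mathcal D$, an integer $m\ge1$, and $\zeta\in(0,1]$ with $\zeta\sum_j|b_j|\le p_0/2$. Let the $\sigma_j$ be independent and uniform on $[-1,1]$, and set

$$p_\sigma=p_0+\zeta\sum_j\sigma_jb_j\in\mathcal D,\qquad \sigma_j^*(x)=-\frac{p_0(x)b_j(x)}{\zeta S(x)}.$$

The vector $\sigma^*(x)$ lies outside the support of the prior. It is chosen so that

$$p_{\sigma^*(x)}(x)=0.\tag{6}$$

Let $\Gamma_l$ be the reproducing kernel, in $L^2$ of the prior, of the polynomials of degree at most $m$ in $(\sigma_j)_{j\in I_l}$. Define

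$$G_\sigma(x)=\sum_l\chi_l(x)\,\Gamma_l\big(\sigma,\sigma^*(x)\big).$$

Then $\|G_\sigma\|_0\le C\zeta^{-m}$. If $p_0=1$, then also $\|G_\sigma\|_s\le C\zeta^{-m}t^{-s}$.

Given $\sigma$, draw the sample from $p_\sigma$. Let $N(x)$ count the observations other than $x$ within distance $6t$ of $x$. Put

$$\Xi(x)=\begin{cases}0&\text{if }x\in\mathbb X\text{ and }N(x)<m,\\ N(x)^m&\text{otherwise.}\end{cases}$$

**Lemma A.1.** *We have $E[P_\sigma G_\sigma]=0$. The posterior mean $\bar G(x)=E[G_\sigma(x)\mid X_1,\dots,X_n]$ satisfies*

$$\big|\bar G(x)-\mathbf 1\{x\notin\mathbb X\}\big|\le C_1\Xi(x)\quad\text{for all }x,$$

*where $C_1$ does not depend on $n$, $t$ or $\zeta$.*

*Proof.* Fix $l$ and $x\in\operatorname{supp}\chi_l$. The value $p_\sigma(x)$ is affine in $(\sigma_j)_{j\in I_l}$ and involves no other coordinates. The reproducing property and (6) give $E[p_\sigma(x)\Gamma_l(\sigma,\sigma^*(x))]=0$. This proves the first claim.

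Now condition on the sample and on $(\sigma_j)_{j\notin I_l}$. The density of the remaining coordinates, relative to the prior, is proportional to

$$\Lambda(\sigma)=\prod_{i=1}^{N'}\big(1+\zeta\ell_i(\sigma)\big),\qquad N'=N(x)+\mathbf 1\{x\in\mathbb X\}.$$

There is one factor for each observation within $6t$ of $x$. The $\ell_i$ are linear forms with bounded coefficients, and each factor is at least $1/3$ on the support of the prior. Let $\Lambda_m$ be the orthogonal projection of $\Lambda$ onto polynomials of degree at most $m$. The conditional mean of $\Gamma_l(\sigma,\sigma^*(x))$ is

$$\Lambda_m(\sigma^*(x))\,/\,E_\sigma\Lambda.\tag{7}$$

If $N'=0$, then (7) equals $1$. If $x\in\mathbb X$ and $N(x)<m$, then $\Lambda_m=\Lambda$. The factor belonging to $x$ vanishes at $\sigma^*(x)$ by (6), so (7) equals $0$.

It remains to bound (7) in absolute value by $C(N')^m$ when $N'\ge1$. If $\zeta N'>1$, this follows from $|\Gamma_l(\sigma,\sigma^*(x))|\le C\zeta^{-m}$.

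If $\zeta N'\le1$, then $\Lambda\ge c$. The homogeneous part of $\Lambda$ of degree $h$ has sup norm at most $(C\zeta N')^h/h!$. Its projection has degree at most $\min(h,m)$ and no larger $L^2$ norm. The value of this projection at $\sigma^*(x)$ is therefore bounded by

$$C\zeta^{-\min(h,m)}(C\zeta N')^h/h!\le C(N')^m\,C^h/h!.$$

Summing over $h$ gives the bound. Finally, average over the conditioned coordinates and use $\sum_l\chi_l=1$. ∎

### A.2 Proof of Theorem 3.1

**From pointwise to local uniformity.** For $\delta>0$ and $A\in\mathbb N$, let $F_{A,\delta}$ be the set of $(p,g)\in\mathcal D\times C(\mathcal X)$ with

$$\sup_n\Pr\nolimits_p\big(|P^*g-Pg|>An^{-1/2}\big)\le\delta.$$

For fixed $n$, the law of the sample is continuous in $p$ in total variation, and the error is continuous in $(p,g)$ uniformly over samples. So the probability is lower semicontinuous, and $F_{A,\delta}$ is closed.

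For each $\delta$, these sets cover the completely metrizable space $\mathcal D\times C(\mathcal X)$. By Baire's theorem, the union of their interiors is dense. Its projection $O_\delta$ to $\mathcal D$ is open and dense.

Fix $p_0$ in the dense $G_\delta$ set $\bigcap_hO_{1/h}$, and fix $\delta=1/h$. Some $(p_0,g_0)$ is interior to some $F_{A,\delta}$. The error is linear in $g$, so there is $\varrho>0$ with

$$\Pr\nolimits_p\big(|P^*g-Pg|>2An^{-1/2}\big)\le2\delta\tag{8}$$

for all $n$, all $p\in\mathcal D$ with $\|p-p_0\|_0\le\varrho$, and all $\|g\|_0\le\varrho$.

**Applying the prior.** Take $m=1$, so that $G_\sigma=1+3\sum_j\sigma_j\sigma_j^*$. Choose $\zeta,\eta>0$, independent of $n$ and $t$, so that (8) applies to every pair $(p_\sigma,\eta G_\sigma)$. We fix $n$ and let $t\to0$.

The variable $P_\sigma G_\sigma$ has mean zero. Its variance is $O(t^d)$, because the integrand is bounded and has dependence range $O(t)$.

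Let $\mathcal I$ be the event that all observations are more than $6t$ apart. On $\mathcal I$, each $\sigma_j$ enters at most one factor of the likelihood. Hence the marginal density of the sample equals $p_0^{\otimes n}$ on $\mathcal I$. Moreover, the posterior is a product over blocks of coordinates, and each block has density between $1/2$ and $3/2$ relative to the prior.

Within a block, a linear form with coefficient vector $e$ has variance at least $|e|^2/6$ and fourth central moment at most $8|e|^4$. Since $Y=P^*G_\sigma$ is affine in $\sigma$, its posterior moments on $\mathcal I$ satisfy $EY^4\le C(EY^2)^2$ with an absolute constant. The Paley–Zygmund inequality for $Y^2$ gives an absolute $c_0>0$ such that

$$\Pr\big(|Y|\ge\tfrac12|P^*\bar G|\ \big|\ \text{data}\big)\ge c_0\quad\text{on }\mathcal I.$$

By Lemma A.1, on $\mathcal I$,

$$|P^*\bar G-\hat\alpha|\le C_1n\,P^*\{x:0<\operatorname{dist}(x,\mathbb X)\le6t\}.$$

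For each fixed sample of distinct points, $\mathcal I$ eventually holds and the right side tends to zero. Averaging (8) over the prior and applying Fatou's lemma gives

$$c_0\Pr\nolimits_{p_0}\big(\eta\hat\alpha>6An^{-1/2}\big)\le2\delta\quad\text{for every }n.$$

Since $\delta$ is arbitrarily small and $c_0$ is absolute, $\sqrt n\,\hat\alpha$ is tight. ∎

### A.3 Proof of Theorem 3.4

For the term $n^{-1/2}$, let $b$ be one of the bumps at scale $t=1/4$ and take $g=cb$. The densities $1\pm cn^{-1/2}b$ lie in $\mathcal P_\beta$, and their $n$-fold products have bounded KL divergence. Their values of $Pg$ differ by order $n^{-1/2}$. Le Cam's two-point bound gives the claim.

For the other terms, take $p_0=1$, $\zeta=ct^\beta$ and $g_\sigma=ct^s\zeta^mG_\sigma$. For small $c$, we have $p_\sigma\in\mathcal P_\beta$ and $g_\sigma\in\mathcal G_s$. By Lemma A.1, the bias of any $P^*\in\mathcal E_n(\alpha,M)$, averaged over the prior, satisfies

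$$E[P^*g_\sigma-P_\sigma g_\sigma]\ge c\,t^{s+m\beta}\big(\alpha/M-C_1E\,P^*\Xi\big).\tag{9}$$

Set $1/t=\lceil(n/(\eta\alpha^{1/m}))^{1/d}\rceil$, with a small constant $\eta\le4^{-d}$. Both (3) and (4) follow from (9) once we show $C_1E\,P^*\Xi\le\alpha/(2M)$.

Put $\lambda=4C_1M(M+1)$. The variational formula for KL divergence and $\log y\le y-1$ give

$$\lambda P^*\Xi\le\operatorname{KL}(P^*\|\omega)+M(\hat P_n+\alpha U)\big(e^{\lambda\Xi}-1\big).\tag{10}$$

Given $\sigma$, both $N(x)$ for fixed $x$ and $N(X_i)$ are stochastically dominated by a binomial variable with mean at most $Cnt^d$.

**The case $m=1$.** Here $\Xi=N$. The last term of (10) has mean at most

$$2M\big(\exp(Ce^\lambda nt^d)-1\big).$$

This is at most $\alpha$ for small $\eta$. Therefore $C_1E\,P^*\Xi\le C_1(M+1)\alpha/\lambda=\alpha/(4M)$.

**The case $m\ge2$, $\alpha=n^{-a}$.** A union bound over cells gives

$$\Pr\big(\sup_xN(x)>N_0\big)\le t^{-d}(Cnt^d)^{N_0}=nC^{N_0}(nt^d)^{N_0-1}.$$

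Since $nt^d\le n^{-a/m}$, a constant $N_0$ independent of $\eta$ makes this at most $n^{-m-a-1}$ for large $n$. As $\Xi\le n^m$, this event contributes $o(\alpha)$ to $E\,P^*\Xi$.

On its complement, $e^{\lambda\Xi}-1\le e^{\lambda N_0^m}\mathbf 1\{\Xi>0\}$. Also

$$E(\hat P_n+\alpha U)\{\Xi>0\}\le C\big((nt^d)^m+\alpha nt^d\big)\le C\eta\alpha.$$

For small $\eta$, (10) now gives $C_1E\,P^*\Xi\le\alpha/(4M)+o(\alpha)$. ∎

### A.4 Proof of Theorem 3.5(i)

We use the multivariate van der Corput inequality (Stein and Wainger, 2001, Proposition 2.1). If $\pi$ is a real polynomial of degree at most $r$ whose nonconstant coefficients have norm $\Upsilon$, then

$$\Big|\int_{[0,1]^d}e^{i\pi(y)}dy\Big|\le C_{d,r}\Upsilon^{-1/r}.\tag{11}$$

**Construction.** Let $r=\lceil\max(s,\beta)\rceil$. Let $D$ be the number of nonconstant monomials of degree at most $r$, and put $J=rD+2$. Choose a dyadic $\ell$ with $1\le n\ell^d<2^d$. Let $B_i$ be the $\ell$-cell containing $X_i$, and write $\mathcal B=(B_i)_{i\le n}$.

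Proceed through the levels $j=0,1,\dots,\log_2(1/\ell)$. In each $2^j\ell$-cell, form as many groups of $J$ still ungrouped indices as possible, in index order. The groups depend only on $\mathcal B$. Each cell leaves fewer than $J$ indices ungrouped, so

$$\#\{\text{groups formed at level }j\}\le2^dn2^{-jd}.\tag{12}$$

For a group $G$ formed in a cell $B$, let $\Phi:B\to[0,1]^D$ list the nonconstant monomials in the coordinates that rescale $B$ to $[0,1]^d$. Put $T_G=\sum_{i\in G}\Phi(X_i)$.

Let $Y_i$, $i\in G$, be independent and uniform on $B_i$, and put $T'=\sum_{i\in G}\Phi(Y_i)$. Define $\nu_i$ as the conditional law of $Y_i$ given $T'=T_G$. This is well defined almost surely: given $\mathcal B$, the law of $(X_i)_{i\in G}$ has density at most $3^J$ relative to that of $(Y_i)_{i\in G}$.

For the fewer than $J$ indices that are never grouped, let $\nu_i$ be uniform on $B_i$. Set $\tilde P=n^{-1}\sum_i\nu_i$.

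**Error.** Let $G$ be formed in a cell of side $\tau=2^j\ell$, and put

$$\Delta_G=\sum_{i\in G}\big(\nu_ig-g(X_i)\big).$$

This expression vanishes when $g$ is a polynomial of degree at most $r$. Taylor's theorem therefore gives $|\Delta_G|\le C\tau^s$.

Choose a polynomial $\pi$ of degree at most $r$ with $|\log p-\pi|\le C\tau^\beta$ on the cell. Consider the law on $\prod_{i\in G}B_i$ with density proportional to $\exp\sum_{i\in G}\pi(x_i)$. This density is a function of $T_G$, so the conditional laws given $T_G$ are still the $\nu_i$. Hence $\Delta_G$ has mean zero under this law.

The true law given $\mathcal B$ has density $1+O(\tau^\beta)$ relative to it. It follows that $|E[\Delta_G\mid\mathcal B]|\le C\tau^\gamma$.

The groups are independent given $\mathcal B$, and the ungrouped indices contribute $O(1/n)$. By (12) and $2^j\ell\le1$, the conditional mean of $\tilde Pg-\hat P_ng$ is bounded by

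$$C\sum_j2^{-jd}(2^j\ell)^\gamma+C/n\le C\ell^{\min(\gamma,3d/4)}.$$

Its conditional variance is at most $Cn^{-1}\sum_j2^{-jd}(2^j\ell)^{2s}+Cn^{-2}=o(1/n)$. This proves the error bound.

**Entropy.** Let $n_i$ be the number of observations in $B_i$, and let $U_i$ be uniform on $B_i$. The chain rule and convexity give

$$\operatorname{KL}(\tilde P\|U)\le\frac1n\sum_i\log\frac{n_i}{n\ell^d}+\frac1n\sum_i\operatorname{KL}(\nu_i\|U_i).\tag{13}$$

Since $En_i\le1+\tfrac32n\ell^d$, the first term has mean at most $\log(5/2)$.

Let $i$ belong to a group of level $j$. Writing $I$ for mutual information and $\mathsf h$ for differential entropy, we have

$$E[\operatorname{KL}(\nu_i\|U_i)\mid\mathcal B]\le3^JI(Y_i;T')=3^J\big(\mathsf h(T')-\mathsf h(T'-\Phi(Y_i))\big).$$

As $T'\in[0,J]^D$, we have $\mathsf h(T')\le D\log J$.

In the rescaled coordinates, each $Y_{i'}$ is uniform on a cube $y_0+2^{-j}[0,1]^d$. Translation by $y_0\in[0,1]^d$ is uniformly invertible on polynomials modulo constants. So the nonconstant coefficients of $y\mapsto\xi\cdot\Phi(y_0+2^{-j}y)$ have norm at least $c2^{-jr}|\xi|$. By (11), the characteristic function of $T'-\Phi(Y_i)$ is bounded by

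$$\min\big\{1,\ C(2^{-jr}|\xi|)^{-(J-1)/r}\big\}.$$

Because $(J-1)/r>D$, Fourier inversion bounds its density by $C2^{jrD}$. Its entropy is thus at least $-C(1+j)$.

By (12), the second term of (13) has mean at most $C\sum_j2^{-jd}(1+j)\le C$. In particular, $\tilde P\ll U$ almost surely. ∎

### A.5 Proof of Theorem 3.5(ii)

**Projections.** Keep $r=\lceil\max(s,\beta)\rceil$. For a signed measure $\rho$, let $\Pi_\tau\rho$ be the function that, on each $\tau$-cell, is the polynomial of degree at most $r$ with the same moments up to degree $r$ as $\rho$. On functions, $\Pi_\tau$ is an orthogonal projection in $L^2(U)$.

By scaling, $|\Pi_\tau\rho|\le C\tau^{-d}|\rho|(B)$ on each cell $B$. So $\Pi_\tau$ is bounded on $L^\infty$. If $h\le r$ and $f$ has bounded $h$-Hölder norm on each cell, then $\|(I-\Pi_\tau)f\|_\infty\le C\tau^h$.

**Construction.** Choose dyadic scales $t<L<H$ with

$$A\alpha\le nt^d<2^dA\alpha,\qquad nL^d\asymp\log n,\qquad nH^d\asymp\sqrt n,$$

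where $A$ is a large constant. Put $\kappa=\min(\beta,1)/(5d)$ and fix an integer $K>\gamma/(\kappa d)$. Split the sample into $3K+2$ folds of nearly equal size.

Let $\tilde p$ be the histogram of the first fold on the $H$-cells, clipped to $[1/2,3/2]$, and write $q=p/\tilde p$. By Bernstein's inequality, with probability $1-O(n^{-2})$,

$$\|q-1\|_\infty\le n^{-\kappa}.\tag{14}$$

A *step* with scale $\tau$ and multiplier $W$ uses a fresh fold, with empirical distribution $P'$. It maps a signed measure $\rho$ to

$$\rho-vP',\qquad\text{where } v=W\,\Pi_\tau\rho.$$

A *coarse step* has $\tau=L$ and $W=1/\tilde p$. The fit is built as follows.

1. Starting from $U$, perform $K$ coarse steps. Let $V$ be the sum of their $K$ functions $v$.
2. Starting again from $U$, perform $K$ coarse steps, one *fine step* with $\tau=t$ and $W=V$, and $K$ more coarse steps. Call the result $\rho$.
3. Return $\tilde P=\hat P_n+\alpha\big(\rho-\rho(\mathcal X)\hat P_n\big)$. If one of its weights lies outside $[1/(2n),3/(2n)]$, return $(1-\alpha)\hat P_n+\alpha U$ instead.

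For large $n$, the output always has the required form.

**Weights.** With probability $1-O(n^{-2})$, every $L$-cell contains at most $CnL^d$ observations and every $t$-cell contains at most $C$. The first claim is a Chernoff bound. The second is the union bound used in Section A.3, since $nt^d=O(n^{-a})$. On this event,

$$\|\Pi_L(vP')\|_\infty\le C\|v\|_\infty,\qquad\|\Pi_t(vP')\|_\infty\le C\|v\|_\infty/(nt^d).$$

There is only one fine step. Hence $\|V\|_\infty\le C$, and every $v$ is bounded by $C/(A\alpha)$, with $C$ independent of $A$ for large $n$. It follows that $|nw_i-1|\le\alpha+C/A\le1/2$ for large $A$ and $n$.

The exceptional events therefore contribute $O(n^{-2})$ to the mean squared error. Outside them,

$$|\tilde Pg-\hat P_ng|\le\alpha\big(|\rho g|+|\rho1|\big).$$

As $1\in\mathcal G_s$, it suffices to bound $E[(\rho g)^2\mathbf 1\{\|V\|_\infty\le C\}]$ for $g\in\mathcal G_s$. From now on we condition on a histogram $\tilde p$ satisfying (14).

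**Variance.** Consider a bounded number of steps $(\tau_h,W_h)$ with fixed, bounded multipliers, and write $\rho_h$ for the measure after step $h$. In expectation, step $h$ acts as the operator $I-pW_h\Pi_{\tau_h}$.

For bounded $f$, let $f_h$ be obtained by applying to $f$ the adjoint of the product of the operators after step $h$. Then $\|f_h\|_\infty\le C\|f\|_\infty$, and $\rho_hf_h$ is a martingale with increments $-(P'_h-P)(v_hf_h)$. So the final measure satisfies

$$\operatorname{Var}(\rho f)\le\frac Cn\|f\|_\infty^2\sum_hE\|v_h\|_{L^2}^2.\tag{15}$$

Since $\|\Pi_\tau\delta_x\|_{L^2}^2\le C\tau^{-d}$,

$$E\|\Pi_\tau(v_hP'_h)\|_{L^2}^2\le C\big(1+(n\tau^d)^{-1}\big)E\|v_h\|_{L^2}^2.$$

By induction, $E\|v_h\|_{L^2}^2\le C$ before the fine step, and $E\|v_h\|_{L^2}^2\le C/\alpha$ from that step on. Therefore

$$\operatorname{Var}(\rho g\mid V)\le C/(n\alpha)\quad\text{when }\|V\|_\infty\le C.\tag{16}$$

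**Bias.** Put $u=(I-q\Pi_L)^K1$ and $z=(I-\Pi_Lq)^Kg$, where $q$ acts by multiplication. Independence of the folds gives

$$E[\rho g\mid V]=\langle z,(I-pV\Pi_t)u\rangle=:\mathsf B(V),\qquad p\,EV=1-u.\tag{17}$$

We have the operator identities

$$\Pi_L(I-q\Pi_L)=\Pi_L(1-q)\Pi_L,\qquad \Pi_Lq(I-\Pi_Lq)=\Pi_L(1-q)\Pi_Lq.$$

With (14), they show that $\|\Pi_Lu\|_\infty$ and $\|\Pi_L(qz)\|_\infty$ are at most $Cn^{-\kappa K}\le L^\gamma$.

On each $L$-cell, $z-g$ and $\pi=(1-u)/q$ are polynomials of degree at most $r$. Writing $y=u/q=1/q-\pi$, we obtain

$$z=(I-\Pi_L)g+\Pi_L(qz)+\Pi_L\big((1-q)z\big),$$

$$y=(I-\Pi_L)(1/q)+\Pi_Lu+\Pi_L\big((1-q)y\big).$$

The histogram is constant on each $L$-cell, so $q$ and $1/q$ have bounded $\beta$-Hölder norms there. By (14), the last term of each equation can be absorbed into the left side. Thus

$$\|z\|_\infty\le CL^s,\qquad\|u\|_\infty+\|y\|_\infty\le CL^\beta.$$

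In particular, on each $L$-cell, $\pi$ is within $CL^\beta$ of a Taylor polynomial of $1/q$. By scaling and equivalence of norms on polynomials, $\pi$ has bounded $\beta$-Hölder norm on the cell. The same then holds for $u=1-q\pi$.

Since $(I-\Pi_t)z=(I-\Pi_t)g$, equation (17) yields

$$E\mathsf B(V)=\langle(I-\Pi_t)g,(I-\Pi_t)u\rangle+\langle z,u\,\Pi_tu\rangle=O\big(t^\gamma+L^{\gamma+\beta}\big).\tag{18}$$

Finally, let $\rho'_0,\dots,\rho'_{K-1}$ be the measures entering the steps of stage 1. Up to an additive constant,

$$\mathsf B(V)=-\sum_{h<K}\rho'_hf,\qquad f=\Pi_L(qz\,\Pi_tu).$$

The function $f$ is bounded and all these steps are coarse. So (15) gives $\operatorname{Var}\mathsf B(V)\le C/n$. Together with (16) and (18),

$$E|\tilde Pg-\hat P_ng|^2\le C\alpha^2\big(t^\gamma+L^{\gamma+\beta}\big)^2+C\alpha/n+Cn^{-2}.$$

Since $\alpha\to0$, this is the claim. ∎

### A.6 Proof of Corollary 3.6

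The lower bound is (3). For the upper bound, note that $E|\hat P_ng-Pg|\le n^{-1/2}$. We use a different fit in each range of $a$.

- For $a=0$, use Theorem 3.5(i) with $\omega=U$.
- For $0<a\le1/2$, use Theorem 3.5(ii) with $\omega=\tilde P$.
- For $a>1/2$, use $P^*=\omega=(1-\alpha)\hat P_n+\alpha U$.

Only the logarithmic term of Theorem 3.5(ii) needs checking. If $a<\beta/\gamma$, it is smaller than $\alpha(\alpha/n)^{\gamma/d}$.

Otherwise $a\ge\beta/\gamma>a^*$. The function $e(x)=x+(1+x)\gamma/d$ is increasing, and $e(a^*)=1/2$. Hence

$$a+(\gamma+\beta)/d\ge e(\beta/\gamma)>1/2,$$

and the term is $o(n^{-1/2})$. If $s\le\beta$, then $a^*<1/2\le\beta/\gamma$, so the condition holds for every $a$. ∎

### A.7 Proof of Proposition 3.8

(i) Put $f=\mu_{P^*}-\mu_{\hat P_n}$, so that $|f|\le2$. By convexity, $P^*$ also minimizes the partly linearized objective $P'f+\epsilon\operatorname{KL}(P'\|\omega)$. Thus $dP^*/d\omega$ is proportional to $e^{-f/\epsilon}$, and is at least $e^{-4/\epsilon_0}$. This gives the bound on $\hat\alpha$. Comparing (1) at $P^*$ and at $\omega$ gives $\operatorname{KL}(P^*\|\omega)\le2\alpha^2/\epsilon_0$.

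(ii) Compare instead with $(1-\alpha)\hat P_n+\alpha P$. Since $\operatorname{KL}(P\|U)\le1/4$ and $E\operatorname{MMD}(P,\hat P_n)^2\le1/n$,

$$E\operatorname{KL}(P^*\|\omega)\le\frac\alpha4+\frac{\alpha^2}{2n\epsilon}\le\frac\alpha2.$$

Let $\varphi(x)=x\log x-x+1\geq 0$. Jensen's inequality on $\mathcal X\setminus\mathbb X$ gives $\operatorname{KL}(P^*\|\omega)\ge\alpha\varphi(\hat\alpha/\alpha)$. Hence $\varphi(E\hat\alpha/\alpha)\le1/2<\varphi(1/6)$, which implies $E\hat\alpha\ge\alpha/6$. ∎

### A.8 Proof of Proposition 3.9

Multiples of $\mathcal G_s$ are dense in $C(\mathcal X)$. By d), $\omega f\to Pf$ in probability, uniformly over each compact subset of $C(\mathcal X)$.

The squared Gaussian MMD is the average of $|(\omega-P)e^{i\xi\cdot x}|^2$ over a Gaussian frequency $\xi$. The Hölder norms of these exponentials grow polynomially in $|\xi|$. So d) also gives $\operatorname{MMD}(\omega,P)=O_p(r_n)$, and hence $\operatorname{MMD}(\omega,\hat P_n)=O_p(r_n)$.

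Write $\psi_0=\psi(\cdot;\theta_0)$. Let $\bar\psi$ and $\Sigma$ be its mean and covariance under $\omega$. Then $\bar\psi=O_p(r_n)$, and $\Sigma$ has a nonsingular limit. Define

$$P'=\big(1-\bar\psi^T\Sigma^{-1}(\psi_0-\bar\psi)\big)\,\omega.$$

Its density relative to $\omega$ is $1+O_p(r_n)$ uniformly. With probability tending to one, it is a probability measure with $P'\psi_0=0$. Moreover $D_n(P')=O_p(r_n^2)$.

On that event a minimizing pair $(\hat\theta,P^*)$ exists, by compactness and lower semicontinuity, and $D_n(P^*)\le D_n(P')$. Pinsker's inequality shows that $P^*$ is within $O_p(r_n)$ of $\omega$ in total variation. Since $\psi$ is bounded and $P^*\psi(\cdot;\hat\theta)=0$, we get $\omega\psi(\cdot;\hat\theta)=O_p(r_n)$.

Uniform convergence and a) now give $\hat\theta\to\theta_0$ in probability. Uniform convergence of the derivatives gives

$$O_p(r_n)=\omega\psi(\cdot;\hat\theta)-\omega\psi_0=\big(P\nabla_\theta\psi(\cdot;\theta_0)+o_p(1)\big)(\hat\theta-\theta_0).$$

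The rank condition in b) completes the proof. ∎
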